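# A note on the exact cost of causal coupling for the smallest eigenvalue of the empirical covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on the empirical covariance of a causal Gaussian process are usually proved by comparison with its decoupled version. We ask whether the decoupled process really is the worst case, and we compute the worst case exactly in high dimension. For $T$ samples in dimension $d$, with white innovations and squared gain at most $\kappa$, coupling cannot lower the Bai–Yin edge if and only if $\sqrt{d/T}\le 1/\log\kappa-1/(\kappa-1)$. Beyond this threshold we give an explicit formula, valid uniformly in $\kappa$. As an example, we find the exact worst-case risk of least squares with autoregressive regressors.

## 1 Introduction

Let $X_0,\dots,X_{T-1}$ be a causal Gaussian process in $\mathbb R^d$, with empirical covariance

$$\widehat\Sigma_X\triangleq\frac1T\sum_{t=0}^{T-1}X_tX_t^{\mathsf T}.\tag{1.1}$$

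Ziemann [Zie22] bounds (1.1) from below through the *decoupled* process $\tilde X$, in which all dependence on earlier blocks of noise has been deleted. In this note we ask whether that dependence can actually lower the smallest eigenvalue, and by how much. It can only increase $\mathbf E\widehat\Sigma_X$, but it also increases the fluctuations.

Suppose for now that $\tilde X$ is standard white noise, $d$ is large and $\gamma=d/T<1$. Then $\lambda_{\min}(\widehat\Sigma_{\tilde X})$ is close to $(1-\sqrt\gamma)^2$ [BY93]. We show that the worst value of $\lambda_{\min}(\widehat\Sigma_X)$, over all couplings of squared gain at most $\kappa$, is an explicit function $\Lambda(\gamma,\kappa)$ (Theorems 3.1 and 3.3). This function has a phase transition:

$$\Lambda(\gamma,\kappa)=(1-\sqrt\gamma)^2\quad\Longleftrightarrow\quad\sqrt\gamma\le q(\kappa)\triangleq\frac1{\log\kappa}-\frac1{\kappa-1}.\tag{1.2}$$

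Arbitrarily weak coupling can therefore do harm when $T<4d$, while no coupling does harm once $T\ge d/q(\kappa)^2$. For large $\kappa$ the latter threshold is about $d\log^2\kappa$.

Earlier bounds for dependent data [SMT+18, SR19, Zie22, ZTL+23] hold up to constants. For causal processes, [Zie22] and [ZTL+23, Theorem 3.1] give the lower bound $1/8$ once $T$ exceeds a multiple of $d$ times the logarithm of a condition number. The two-sided bounds of [JP22] need $T\gtrsim\kappa d$. Exact limiting spectra are known for particular models, such as independent or simultaneously diagonalizable linear processes [PS11, LAP15]. Here the coupling may vary in time and mix the coordinates arbitrarily. We combine intrinsic freeness [BBvH23] and a Lehner-type inequality [Leh99, PvH25] with a new decoupling inequality (Lemma 2.1). Very large gains require a separate argument (Theorem 3.2).

**Motivation.** The error of least squares with regressors $X_t$ is governed by $\widehat\Sigma_X^{-1}$, so the sample size at which (1.1) becomes bounded below is the burn-in time of the estimator. Our results identify this time with its constant. For large $\kappa$, the guarantee $\lambda_{\min}(\widehat\Sigma_X)\ge c$ holds over the whole class from $T\sim d\log\kappa/\log(1/c)$ onward, and not earlier. The least squares risk has its own transition, at $\gamma=q(\kappa)$ (Section 4).

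**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb S^{d-1}$ for the unit sphere, $e_j$ for the coordinate vectors and $X_{0:T-1}$ for the stacked trajectory. Traces are not normalized. Scalar functions act on symmetric matrices through their eigenvalues. The letter $C$ denotes universal constants, and $o_{\mathbf P}(1)$ denotes terms tending to zero in probability.

## 2 Preliminaries

Let $T=nk$ and split time into $n$ consecutive blocks of length $k$. Throughout,

$$\gamma\triangleq d/n=kd/T<1.$$

As in [Zie22], a Gaussian process is *$k$-causal* if $X_{0:T-1}=\mathbf LW_{0:T-1}$, where $W_{0:T-1}\sim N(0,I_{pT})$ and $\mathbf L$ is block lower triangular with blocks $\mathbf L_{ij}\in\mathbb R^{dk\times pk}$. Its decoupled version is $\tilde X_{0:T-1}=\operatorname{blkdiag}(\mathbf L_{11},\dots,\mathbf L_{nn})W_{0:T-1}$. We normalize by

$$\frac1k\sum_{t\in\text{block }j}\mathbf E\tilde X_t\tilde X_t^{\mathsf T}=I_d,\qquad j=1,\dots,n.\tag{2.1}$$

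If these averages all equal some $\Gamma\succ0$, as for time-invariant dynamics, one replaces $X_t$ by $\Gamma^{-1/2}X_t$. For $\kappa>1$, let $\mathcal C(\kappa)$ be the class of $k$-causal Gaussian processes that satisfy (2.1) and $\|\mathbf L\|^2\le k\kappa$.

For $u>0$ and a probability measure $\nu$ on $[0,\infty)$, set

$$g_u(x)\triangleq\frac{ux}{u+x},\qquad \Phi_\nu(u)\triangleq\int g_u\,d\nu-\gamma u.$$

The extremal processes will have a temporal spectrum with two levels and geometric mean one:

$$\nu_\beta\triangleq\beta\,\delta_\kappa+(1-\beta)\,\delta_{a_\beta},\qquad a_\beta\triangleq\kappa^{-\beta/(1-\beta)},\qquad\beta\in[0,1).$$

The function announced in the introduction is

$$\Lambda(\gamma,\kappa)\triangleq\inf_{\beta\in[0,1)}\ \sup_{u>0}\ \Phi_{\nu_\beta}(u).\tag{2.2}$$

Call a pair $(a,u)\in(0,1]\times(0,\infty)$ *admissible* if

$$\frac a{a+u}\le q(\kappa/a).\tag{2.3}$$

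For such a pair, continue $g_u$ beyond $a$ along its tangent in the variable $\log x$:

$$h_{a,u}(x)\triangleq\begin{cases}g_u(x),&0\le x\le a,\\ g_u(a)+a\,g_u'(a)\log(x/a),&x\ge a.\end{cases}$$

Causality enters our main bound only through the next lemma.

**Lemma 2.1.** *Let $X\in\mathcal C(\kappa)$ and $v\in\mathbb S^{d-1}$. Let $S_v$ be the $T\times T$ covariance matrix of $(v^{\mathsf T}X_t/\sqrt k)_{t<T}$. Then every admissible pair satisfies*

$$\operatorname{tr}g_u(S_v)\ge n\,h_{a,u}(1).$$

The argument of [Zie22] amounts to decoupling $\log\det(I+\lambda S_v)$. The spectral edge depends instead on the derivative of this quantity in $\lambda$, which is $\operatorname{tr}g_{1/\lambda}(S_v)$. Coupling can decrease the derivative, and Lemma 2.1 says by how much.

## 3 Results

Lemma 2.1 leads to the following finite-sample bound.

**Theorem 3.1.** *Let $X\in\mathcal C(\kappa)$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

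$$\sqrt{\lambda_{\min}(\widehat\Sigma_X)}\ \ge\ \sqrt{\Lambda(\gamma,\kappa)}-C\sqrt{k\kappa}\left(\frac{\log^{3/4}T}{T^{1/4}}+\sqrt{\frac{\log(1/\delta)}T}\right).$$

The proof shows that each admissible pair gives the lower bound $h_{a,u}(1)-\gamma u$, up to the error term. For $a=1$ and $u=1/\sqrt\gamma-1$ this equals $(1-\sqrt\gamma)^2$, and (2.3) reads $\sqrt\gamma\le q(\kappa)$. This is where the threshold (1.2) comes from.

**Proposition 3.1.**

*(a) The infimum in (2.2) is attained. Moreover $\Lambda(\gamma,\kappa)=\max\{h_{a,u}(1)-\gamma u\}>0$, where the maximum is over admissible pairs.*

*(b) If $\sqrt\gamma\le q(\kappa)$, then $\Lambda(\gamma,\kappa)=(1-\sqrt\gamma)^2$. Otherwise $\Lambda(\gamma,\kappa)<(1-\sqrt\gamma)^2$.*

*(c) If $\kappa\to\infty$ and $\gamma\log\kappa\to c\in[0,\infty]$, then $\Lambda(\gamma,\kappa)\to e^{-c}$.*

The error in Theorem 3.1 is polynomial in $\kappa$, so that theorem is typically vacuous for marginally stable or explosive dynamics. For these we use a second bound, which also allows nonlinear feedback.

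**Theorem 3.2.** *Let $d\ge2$ and let $\tilde X$ satisfy (2.1). Suppose that each block of $X-\tilde X$ is a measurable function of the noise in earlier blocks. Fix $K\ge1$, $\eta\ge0$ and $\delta\in(0,1)$. Outside an event of probability at most $\delta$, the inequalities $\operatorname{tr}\widehat\Sigma_X\le Kd$ and $\lambda_{\min}(\widehat\Sigma_{\tilde X})\ge1-\eta$ together imply*

$$\lambda_{\min}(\widehat\Sigma_X)^{1-\gamma}\ \ge\ e^{-\eta}\,\delta^{2/n}\Big(\frac{\gamma}{50K}\Big)^{\gamma}.\tag{3.1}$$

For $k=1$, the condition on $\tilde X$ holds with probability $1-\delta$ for $\eta=2\sqrt\gamma+\sqrt{8\log(1/\delta)/T}$ [DS01, Theorem II.13]. If $K$ is polynomial in $T$ and $1\ll d\ll T/\log^2T$, we obtain $\lambda_{\min}(\widehat\Sigma_X)\ge1-(2+o(1))\sqrt\gamma$, as for white noise.

Together, the two bounds determine the worst case with no restriction on $\kappa$.

**Theorem 3.3.** *Fix $k$ and $\varepsilon>0$. There is $d_0$ such that, for all $d\ge d_0$, all $n>d$ and all $\kappa>1$:*

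*(a) every $X\in\mathcal C(\kappa)$ satisfies $\lambda_{\min}(\widehat\Sigma_X)\ge\Lambda(\gamma,\kappa)-\varepsilon$ with probability at least $1-\varepsilon$;*

*(b) some $X\in\mathcal C(\kappa)$ satisfies $\lambda_{\min}(\widehat\Sigma_X)\le\Lambda(\gamma,\kappa)+\varepsilon$ with probability at least $1-\varepsilon$.*

By Proposition 3.1(c), a logarithm of the gain is necessary in the burn-in time of [Zie22]. As $\kappa\to\infty$, the level $1/8$ used there is reached at $T\sim kd\log\kappa/\log8$. The accuracy in Theorem 3.3 is additive. We do not claim that $1-\Lambda$ has the right relative size in every regime with $\gamma\to0$.

The transition (1.2) depends on the coupling being linear.

**Proposition 3.2.** *Fix $\gamma\in(0,1)$ and $\kappa>1$, and let $d,T\to\infty$ with $d/T\to\gamma$. There are $c>0$ and processes $X_t=M_t+W_t$, with $W_t\sim N(0,I_d)$ independent and $M_t$ a function of $W_{0:t-1}$, such that $\|\mathbf EX_{0:T-1}X_{0:T-1}^{\mathsf T}\|\le\kappa$ and*

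$$\lambda_{\min}(\widehat\Sigma_X)\le(1-\sqrt\gamma)^2-c+o_{\mathbf P}(1).$$

Hence no argument that uses only the law of the innovations and a bound on second moments can prove Theorem 3.1.

## 4 Example: Least Squares with Autoregressive Regressors

Take $k=1$ and let

$$X_t=\sum_{l=1}^LA_lX_{t-l}+W_t,\qquad X_{-L:-1}=0,\tag{4.1}$$

where $\mathcal A(z)=I_d-\sum_lA_lz^l$ is invertible for $|z|\le1$. Here $\mathbf L$ is a finite section of the Toeplitz operator with symbol $\mathcal A^{-1}$. Thus $X\in\mathcal C(\kappa)$ whenever

$$\max_{|z|=1}\|\mathcal A(z)^{-1}\|^2\le\kappa.\tag{4.2}$$

For instance, if $L=1$ and $\|A_1\|\le0.9$, we may take $\kappa=100$. The white noise edge is then an asymptotic lower bound as soon as $T\ge24d$.

Now observe $Y_t=\theta_\star^{\mathsf T}X_t+V_t$, where $V$ is standard white noise independent of $X$. Given $X$, the mean squared error of the least squares estimate of $\theta_\star$ is

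$$\operatorname{Risk}(X)=\operatorname{tr}\big[(T\widehat\Sigma_X)^{-1}\big].$$

The independence assumption excludes estimation of the matrices $A_l$ themselves.

For a probability measure $\nu$ on $(0,\infty)$, let $u_\nu$ be the unique positive zero of $\Phi_\nu$. Equivalently, $\int\frac x{u_\nu+x}\,d\nu=\gamma$. Define

$$\mathcal R(\gamma,\kappa)\triangleq\sup_{\beta\in[0,1)}1/u_{\nu_\beta}.$$

**Theorem 4.1.** *Fix $\gamma\in(0,1)$ and $\kappa>1$. Let $k=1$ and $d,T\to\infty$ with $d/T\to\gamma$.*

*(a) If $\gamma\le q(\kappa)$, then $\mathcal R(\gamma,\kappa)$ equals the white noise risk $\gamma/(1-\gamma)$. Otherwise it is strictly larger.*

*(b) Every sequence of processes in $\mathcal C(\kappa)$ satisfies $\operatorname{Risk}(X)\le\mathcal R(\gamma,\kappa)+o_{\mathbf P}(1)$.*

*(c) For every $\varepsilon>0$ there is an autoregression satisfying (4.1) and (4.2) with $\operatorname{Risk}(X)\ge\mathcal R(\gamma,\kappa)-\varepsilon-o_{\mathbf P}(1)$. There is also one with $\lambda_{\min}(\widehat\Sigma_X)\le\Lambda(\gamma,\kappa)+\varepsilon+o_{\mathbf P}(1)$. In both cases $A_l=\alpha_lI_d$, where $L$ and the $\alpha_l$ do not depend on $d$.*

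Both thresholds are therefore already sharp among stable autoregressions. For $\kappa=100$, the white noise risk is an upper bound as soon as $T\ge5d$.

## 5 Proofs

The auxiliary results are collected in Sections 5.2 and 5.3.

**Proof of Proposition 3.1.** By Lemma 5.1(c), every admissible pair satisfies $\Phi_{\nu_\beta}(u)\ge h_{a,u}(1)-\gamma u$ for all $\beta$. Hence $\Lambda\ge h_{a,u}(1)-\gamma u$.

Take $\beta,a,u$ from Lemma 5.2 with $r=2$. The function $\Phi_{\nu_\beta}$ is concave, and

$$\Phi_{\nu_\beta}'(u)=\int\Big(\frac x{u+x}\Big)^2d\nu_\beta-\gamma=0.$$

So $\Lambda\le\Phi_{\nu_\beta}(u)=h_{a,u}(1)-\gamma u$, and equality holds. The value is positive because $\Phi_{\nu_\beta}(0+)=0$ and $\Phi_{\nu_\beta}'(0+)=1-\gamma>0$. This proves (a).

If $\sqrt\gamma\le q(\kappa)$, the lemma gives $a=1$ and $u=1/\sqrt\gamma-1$, so $\Lambda=(1-\sqrt\gamma)^2$. Otherwise it gives $\Lambda<g_u(1)-\gamma u\le(1-\sqrt\gamma)^2$. This proves (b).

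For (c), choose $\beta=\gamma$ and use $g_u(x)\le\min(u,x)$ to obtain $\Lambda\le a_\gamma\le\kappa^{-\gamma}$. This settles the case $c=\infty$. If $c<\infty$, then $\gamma\to0$. Put

$$a=\kappa^{-\gamma},\qquad b=q(\kappa/a)\sim1/\log\kappa,\qquad u=a(1-b)/b.$$

This pair is admissible, and

$$h_{a,u}(1)-\gamma u=a(1-b)\big[1+(1-b)\gamma\log\kappa-\gamma/b\big]\to e^{-c}.\qquad\blacksquare$$

**Proof of Theorem 3.1.** Let $\mathbf Y=k^{-1/2}[X_0\ \cdots\ X_{T-1}]$, so that $\widehat\Sigma_X=\mathbf Y\mathbf Y^{\mathsf T}/n$. Let $y$ be its free model (Section 5.3). By Lemma 5.3 and Proposition 3.1(a), $yy^*\succeq n\Lambda$. Consider

$$\mathbf H=\begin{bmatrix}\epsilon I_d&\mathbf Y\\\mathbf Y^{\mathsf T}&-\epsilon I_T\end{bmatrix},\qquad\epsilon=C\sqrt\kappa\Big(T^{1/4}\log^{3/4}T+\sqrt{\log(1/\delta)}\Big).\tag{5.1}$$

The covariance of the entries of $\mathbf Y$ has norm at most $\kappa$. The parameters of Fact A therefore satisfy $\mathsf v^2\le2\kappa$ and $\sigma^2\le\kappa T$, whatever the value of $\epsilon$. For $C$ large, with probability at least $1-\delta$, every eigenvalue of $\mathbf H$ is within $\epsilon$ of the spectrum of $\mathbf H_{\rm free}$.

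That spectrum avoids the interval $(-\epsilon,\sqrt{n\Lambda+\epsilon^2})$. Indeed, for $z$ in this interval, the lower right block of $\mathbf H_{\rm free}-z$ is invertible, and so is its Schur complement $(yy^*+\epsilon^2-z^2)/(\epsilon+z)$.

Write $\lambda=\lambda_{\min}(\widehat\Sigma_X)$. Then $\sqrt{n\lambda+\epsilon^2}$ is an eigenvalue of $\mathbf H$, at distance at least $2\epsilon$ from $(-\infty,-\epsilon]$. It must therefore be at least $\sqrt{n\Lambda}-\epsilon$. It follows that $\sqrt\lambda\ge\sqrt\Lambda-2\epsilon/\sqrt n$. $\blacksquare$

**Proof of Theorem 3.2.** We follow the conditioning argument of [Zie22], but keep the realized energy of $\tilde X$ in the exponent. For $\theta\ge1$, $s\in[0,1]$, $m\in\mathbb R$ and $z\sim N(0,s)$, completing the square gives

$$\mathbf E\,e^{z^2/2-\theta(m+z)^2/2}=\frac{\exp\Big(-\frac{\theta(1-s)m^2}{2(1+(\theta-1)s)}\Big)}{\sqrt{1+(\theta-1)s}}\le\frac1{\sqrt{1+(\theta-1)s}}.$$

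Fix $v\in\mathbb S^{d-1}$. By (2.1), the covariance of each block of $(v^{\mathsf T}\tilde X_t/\sqrt k)_t$ has eigenvalues $s_i$ that sum to one. Hence $\prod_i(1+(\theta-1)s_i)\ge\theta$. Diagonalizing each block and conditioning on the earlier ones, we obtain

$$\mathbf E\exp\Big(\frac n2v^{\mathsf T}(\widehat\Sigma_{\tilde X}-\theta\widehat\Sigma_X)v\Big)\le\theta^{-n/2}.\tag{5.2}$$

Choose $\theta\ge1$ so that $\theta^{-(1-\gamma)}$ equals the right side of (3.1). We now average over $v$, as in the method of mixtures [PLS09] and in [Oli16, Mou22]. By Markov's inequality, with probability at least $1-\delta$, the average over $\mathbb S^{d-1}$ of the exponential in (5.2) is at most $\theta^{-n/2}/\delta$. Assume this, together with the two inequalities in the statement.

Let $v_1$ be a unit eigenvector for $\lambda=\lambda_{\min}(\widehat\Sigma_X)$. Consider the cap $\|v-v_1\|\le r$, where $r^2=\gamma/(2\theta K)$. Its normalized measure is at least $(r/3)^d$, since at most $(3/r)^d$ such caps are needed to cover the sphere. By rotational symmetry about $v_1$, the mean of $v^{\mathsf T}\widehat\Sigma_Xv$ over the cap is at most

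$$\lambda+\frac{r^2\operatorname{tr}\widehat\Sigma_X}{d-1}\le\lambda+\frac\gamma\theta.$$

Jensen's inequality on the cap gives

$$(r/3)^d\exp\Big(\frac n2(1-\eta-\theta\lambda-\gamma)\Big)\le\theta^{-n/2}/\delta.$$

Taking logarithms and using $18e<50$,

$$\theta\lambda\ge1-\eta+(1-\gamma)\log\theta+\gamma\log\frac\gamma{18eK}+\frac2n\log\delta\ge1.\qquad\blacksquare$$

**Proof of Theorem 3.3.** It suffices to show that every sequence of instances with $d\to\infty$ has a subsequence along which the claims hold with error $o_{\mathbf P}(1)$. We pass to subsequences freely.

(a) If $\kappa\le T^{1/4}$, apply Theorem 3.1 with $\delta=1/T$. Otherwise we may assume $\kappa\to\infty$ and $\gamma\log\kappa\to c$, so that $\Lambda\to e^{-c}$. There is nothing to prove if $c=\infty$.

If $c<\infty$, then $\gamma\to0$. Since $\mathbf E\operatorname{tr}\widehat\Sigma_X\le dk\kappa$, the trace condition of Theorem 3.2 holds for $K=k\kappa/\gamma$ with probability at least $1-\gamma$. Moreover,

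$$\|\mathbf L_{jj}\|^2\le\sum_{t\in\text{block }j}\|\mathbf E\tilde X_t\tilde X_t^{\mathsf T}\|\le k^2,$$

so $\tilde X\in\mathcal C(2k)$. Theorem 3.1 and Proposition 3.1(b) then give $\lambda_{\min}(\widehat\Sigma_{\tilde X})\ge1-o_{\mathbf P}(1)$. Theorem 3.2, with $\delta=1/n$ and $\eta\to0$ slowly enough, yields $\lambda_{\min}(\widehat\Sigma_X)\ge e^{-c}-o_{\mathbf P}(1)$.

(b) For an integer $0\le r<n$, let $D$ be the $n\times n$ diagonal matrix whose first $r$ entries are $\kappa$ and whose other entries are $a_{r/n}$. Then $\det D=1$.

There is a lower triangular $F$ with unit diagonal such that $FF^{\mathsf T}$ is orthogonally similar to $D$. This is a case of Horn's theorem [Hor54] and follows by induction. Since $1$ lies between the extreme eigenvalues of $D$, a rotation makes the top left entry equal to $1$. Its Schur complement again has determinant one, so we may repeat in the remaining coordinates. Let $F$ be the Cholesky factor of the result.

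Take $p=d$ and set $X_t=\sum_{i\le j}F_{ji}W_{(i-1)k}$ for every $t$ in block $j$. Then $X\in\mathcal C(\kappa)$. By rotation invariance, $\widehat\Sigma_X$ has the law of $\Xi D\Xi^{\mathsf T}/n$, where $\Xi$ is a $d\times n$ standard Gaussian matrix. There are three cases.

- *$\kappa\to\infty$ and $\gamma\log\kappa\to c$.* Take $r=d-1$ and test against a unit vector orthogonal to the first $d-1$ columns of $\Xi$. This gives $\lambda_{\min}\le\kappa^{-(d-1)/n}\chi^2_{n-d+1}/n\le e^{-c}+o_{\mathbf P}(1)$.
- *$\kappa$ is bounded and $\gamma\to0$.* Then $\Lambda\to1$. Taking $r=0$ gives $\lambda_{\min}\le\chi_n^2/n=1+o_{\mathbf P}(1)$.
- *$\kappa$ is bounded and $\gamma\to\gamma_0>0$.* Let $\beta$ attain (2.2) and take $r=\lfloor\beta n\rfloor$. Along a subsequence on which $\beta$ and $\kappa$ converge, $\nu_\beta$ and $\nu_{r/n}$ have a common weak limit $\nu$. For each $u$,
$$\int g_u\,d\nu-\gamma_0u=\lim\Phi_{\nu_\beta}(u)\le\liminf\Lambda(\gamma,\kappa).$$
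The claim follows from (5.5). $\blacksquare$

**Proof of Proposition 3.2.** Let $\alpha=\sqrt\kappa-1$ and $m=\lfloor\epsilon T\rfloor$, where $0<\epsilon<\min(\gamma,1-\gamma)$. Let $\mu_1<\dots<\mu_d$ be the eigenvalues of $T^{-1}\sum_{t<T-m}W_tW_t^{\mathsf T}$. Let $o_1,\dots,o_d$ be the corresponding unit eigenvectors, with signs fixed by $o_i^{\mathsf T}W_0>0$. Set

$$M_{T-i}=\alpha\sqrt d\,o_{d+1-i}\quad(1\le i\le m),\qquad M_t=0\quad(t<T-m).$$

The frame $(o_i)$ is Haar distributed, so $\mathbf Eo_io_j^{\mathsf T}=\delta_{ij}I_d/d$. Minkowski's inequality gives $\|\mathbf EX_{0:T-1}X_{0:T-1}^{\mathsf T}\|\le(1+\alpha)^2=\kappa$.

In this frame $\widehat\Sigma_X=\operatorname{diag}(\mu_i)+NN^{\mathsf T}$ with $N=G+J$. Here $G\in\mathbb R^{d\times m}$ has independent $N(0,1/T)$ entries and is independent of the $\mu_i$, and $J=\alpha\sqrt{d/T}\,[e_d\ \cdots\ e_{d-m+1}]$. For $\zeta\in(0,1)$, let $\Delta$ be diagonal with $\Delta_{11}=0$ and $\Delta_{ii}=(\mu_i-\mu_1+\zeta)^{-1}$ for $i\ge2$. Put

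$$Q=N^{\mathsf T}\Delta N,\qquad w=N^{\mathsf T}e_1,\qquad v=e_1-\Delta N(I+Q)^{-1}w.$$

Then $\|v\|\ge1$ and $N^{\mathsf T}v=(I+Q)^{-1}w$. Since $(\mu_i-\mu_1)\Delta_{ii}^2\le\Delta_{ii}$, we have $v^{\mathsf T}(\widehat\Sigma_X-\mu_1)v\le w^{\mathsf T}(I+Q)^{-1}w$. Therefore

$$\lambda_{\min}(\widehat\Sigma_X)\le\mu_1+\frac{\|w\|^2}{1+\lambda_{\min}(Q)}.\tag{5.3}$$

In probability, $\|w\|^2\to\epsilon$. By [BY93], $\mu_d$ has a limit below $4$, and

$$\mu_1\to(\sqrt{1-\epsilon}-\sqrt\gamma)^2=(1-\sqrt\gamma)^2-\epsilon(1-\sqrt\gamma)+O(\epsilon^2).$$

With probability tending to one,

$$\Big\|G^{\mathsf T}\Delta G-\frac{\operatorname{tr}\Delta}TI\Big\|\le\frac{C\sqrt\epsilon}\zeta,\qquad\|J^{\mathsf T}\Delta G\|\le\frac{C\alpha\sqrt\epsilon}\zeta,\qquad J^{\mathsf T}\Delta J\succeq\frac{\alpha^2d}{5T}I.$$

The first bound is Bernstein's inequality on a $1/4$-net of $\mathbb S^{m-1}$. The second involves only an $m\times m$ block of $G$, and the third uses $\mu_d<4$.

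By the Marchenko–Pastur law, $\operatorname{tr}\Delta/T$ converges in probability. As $\epsilon\to0$ and then $\zeta\to0$, its limit tends to $\gamma$ times the Stieltjes transform of that law at its left edge, which is $\sqrt\gamma/(1-\sqrt\gamma)$. We may thus fix $\zeta$ so that, for all small $\epsilon$ and with probability tending to one,

$$1+\lambda_{\min}(Q)\ge\frac1{1-\sqrt\gamma}+\frac{\alpha^2\gamma}6.$$

Substitute this into (5.3) and take $\epsilon$ small. $\blacksquare$

### 5.1 Proofs related to least squares

**Proof of Theorem 4.1.** (a) Take $\beta,a,u$ from Lemma 5.2 with $r=1$, so that $u=u_{\nu_\beta}$ and $h_{a,u}(1)=\gamma u$. By Lemma 5.1(c), $\Phi_{\nu_{\beta'}}(u)\ge0$ for every $\beta'$, which means $u_{\nu_{\beta'}}\ge u$. Hence $\mathcal R=1/u$. If $\gamma\le q(\kappa)$, then $u=1/\gamma-1$. Otherwise $\gamma u<g_u(1)$, that is, $u<1/\gamma-1$.

(b) Since $\Lambda$ is positive and nonincreasing in $\gamma$, the proof of Theorem 3.1 gives $yy^*\succeq cT$ eventually, for some $c>0$. It also gives $\lambda_{\min}(\widehat\Sigma_X)\ge c/2$ with probability tending to one. Put

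$$\xi_j=(yy^*)^{-1}(e_j\otimes\Omega),\qquad\mathsf t=(\operatorname{tr}\otimes\tau)\big[(yy^*)^{-1}\big].$$

Then $\sum_j\|y^*\xi_j\|^2=\sum_j\langle e_j\otimes\Omega,\xi_j\rangle=\mathsf t$ and $\sum_j\|\xi_j\|^2\le\mathsf t/(cT)$. For the pair from (a), $Th_{a,u}(1)-du=o(T)$. Lemma 5.3 now gives $\mathsf t\ge-o(1)\mathsf t+u\mathsf t^2$, so $\mathsf t\le\mathcal R+o(1)$.

Fix a smooth even function $f$ that vanishes near $0$ and equals $x^{-2}$ for $x^2\ge c/2$. Take $\epsilon=0$ in (5.1) and consider

$$\frac1{2T}\operatorname{tr}f(\mathbf H/\sqrt T).$$

This variable equals $\operatorname{Risk}(X)$ when $\lambda_{\min}(\widehat\Sigma_X)\ge c/2$. Its free counterpart equals $\mathsf t$, because $\tau$ is tracial. By Fact A its mean is $\mathsf t+O(1/T)$. It is an $O(1/T)$-Lipschitz function of $W$, so its variance tends to zero by the Gaussian Poincaré inequality.

(c) Fix $\beta$. On $[-\pi,\pi]$, let $\psi(\omega)=\log\kappa$ for $|\omega|<\beta\pi$, and $\psi(\omega)=\log a_\beta$ otherwise. The Fejér means of $\psi$ are even, have mean zero, are strictly below $\log\kappa$, and converge to $\psi$ in $L^1$. Write one of them as $2\operatorname{Re}P(e^{i\omega})$, where $P$ is a real polynomial with $P(0)=0$.

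Let $\alpha(z)=1-\sum_l\alpha_lz^l$ be a long Taylor truncation of $e^{-P(z)}$. Then $\alpha$ has no zeros in the closed unit disc, and $|\alpha|^{-2}\le\kappa$ on the circle. The law $\nu$ of $|\alpha(e^{i\omega})|^{-2}$, for uniform $\omega$, can be made arbitrarily close to $\nu_\beta$.

For $A_l=\alpha_lI_d$, the matrix $\widehat\Sigma_X$ has the law of $\Xi F^{\mathsf T}F\Xi^{\mathsf T}/T$, where $F$ is the Toeplitz matrix of $1/\alpha$. By the Avram–Parter theorem [Avr88], the singular values of a Toeplitz matrix with bounded symbol are asymptotically distributed as the modulus of the symbol. So the spectral distribution of $F^{\mathsf T}F$ tends to $\nu$, and (5.5) and (5.6) apply.

Both $\sup\Phi_\nu$ and $u_\nu$ are weakly continuous over measures on $(0,\kappa]$. It remains to choose $\beta$ optimal for $\mathcal R$ or for $\Lambda$. $\blacksquare$

### 5.2 Facts about admissible pairs

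**Lemma 5.1.** *Let $(a,u)$ be admissible and write $h=h_{a,u}$.*

*(a) The function $h$ is increasing and concave, $h(0)=0$, and $s\mapsto h(e^s)$ is convex.*

*(b) We have $h\le g_u$ on $[0,\kappa]$, strictly on $(a,\kappa)$. If (2.3) is an equality, then $h(\kappa)=g_u(\kappa)$.*

*(c) For every $\beta$, $\int g_u\,d\nu_\beta\ge h(1)$.*

*Proof.* For $s>0$ we have $q(e^s)=\frac12+\frac1s-\frac12\coth\frac s2<\frac12$, so admissibility forces $a<u$. The function $xg_u'(x)=u^2x/(u+x)^2$ increases on $[0,u]$ and decreases afterwards. Hence $xh'(x)$ is nondecreasing, while $h'$ is positive and decreasing. This proves (a).

For the same reason, $g_u-h$ vanishes on $[0,a]$, then strictly increases, and then strictly decreases. For (b) it is therefore enough to examine $x=\kappa$. With $R=\kappa/a$ and $b=a/(a+u)$,

$$g_u(\kappa)-h(\kappa)=a\,g_u'(a)\left[\Big(b+\frac1{R-1}\Big)^{-1}-\log R\right].$$

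This is nonnegative when $b\le q(R)$ and zero when $b=q(R)$.

Part (c) follows from (b) and Jensen's inequality, since $\int\log x\,d\nu_\beta=0$. $\square$

**Lemma 5.2.** *Let $r\in\{1,2\}$. There are $\beta\in[0,1)$ and $u>0$ such that, with $a=a_\beta$, the pair $(a,u)$ is admissible and*

$$h_{a,u}(1)=\int g_u\,d\nu_\beta,\qquad\int\Big(\frac x{u+x}\Big)^rd\nu_\beta=\gamma.\tag{5.4}$$

*If $\gamma\le q(\kappa)^r$, one may take $\beta=0$ and $u=\gamma^{-1/r}-1$. Otherwise one may arrange that $h_{a,u}(1)<g_u(1)$.*

*Proof.* The first case is a direct check. In the second, for each $\beta$ choose $u$ to give equality in (2.3). On $[a,\kappa]$ the function $h_{a,u}$ is then affine in $\log x$, and it agrees with $g_u$ at both endpoints. This gives the first identity.

The second integral is continuous in $\beta$ and equals $q(\kappa)^r<\gamma$ at $\beta=0$. As $\beta\to1$ we have $R=\kappa/a\to\infty$ and

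$$\frac\kappa{u+\kappa}=\frac{Rq(R)}{1+(R-1)q(R)}\to1,$$

so the integral tends to $1$. It therefore equals $\gamma$ for some $\beta>0$. Then $a<1<\kappa$, and Lemma 5.1(b) gives the strict inequality. $\square$

**Proof of Lemma 2.1.** We have $S_v=\mathbf L_v\mathbf L_v^{\mathsf T}$ with $\mathbf L_v=k^{-1/2}(I_T\otimes v^{\mathsf T})\mathbf L$, so $\|S_v\|\le\kappa$. By (2.1), each diagonal block of $\mathbf L_v$ has Frobenius norm one. Write its singular value decomposition as $P_jD_jQ_j^{\mathsf T}$, where $P_j$ is $k\times k$ orthogonal and $Q_j$ has $k$ orthonormal columns. The $T\times T$ matrix

$$F=\operatorname{blkdiag}(P_j)^{\mathsf T}\,\mathbf L_v\operatorname{blkdiag}(Q_j)$$

is lower triangular, with $F_{tt}^2\le1$ and $\sum_tF_{tt}^2=n$. Its ordered singular values are at most those of $\mathbf L_v$.

Weyl's majorant theorem [Bha97, Theorem II.3.6] states that the singular values $s_i$ and eigenvalues $\lambda_i$ of a square matrix satisfy $\sum\varphi(s_i)\ge\sum\varphi(|\lambda_i|)$ whenever $\varphi(e^s)$ is convex and increasing. Apply it to $F$ with $\varphi(x)=h(x^2)$. Together with Lemma 5.1, this gives

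$$\operatorname{tr}g_u(S_v)\ge\operatorname{tr}h(S_v)\ge\operatorname{tr}h(FF^{\mathsf T})\ge\sum_th(F_{tt}^2)\ge h(1)\sum_tF_{tt}^2=nh(1).$$

The last inequality uses concavity and $h(0)=0$. $\blacksquare$

### 5.3 Facts about Gaussian matrices

Let $\mathcal F$ be the full Fock space over $\mathbb R^{pT}$, with vacuum $\Omega$ and creation operators $\ell_i$. These satisfy $\ell_i^*\ell_j=\delta_{ij}$ and $\ell_i^*\Omega=0$. The operators $s_i=\ell_i+\ell_i^*$ form a free semicircular family with trace $\tau=\langle\Omega,\cdot\,\Omega\rangle$. Complexification does not change spectra, so we work over the reals.

**Fact A** ([BBvH23, Theorem 2.1 and Corollary 2.9]). *Let $\mathbf H=H_0+\sum_iw_iH_i$, where the $H_i$ are symmetric $N\times N$ matrices, $N\ge2$, and the $w_i$ are independent standard Gaussians. Let $\mathbf H_{\rm free}=H_0\otimes1+\sum_iH_i\otimes s_i$. Let $\sigma^2=\|\sum_{i\ge1}H_i^2\|$, and let $\mathsf v^2$ be the norm of the covariance matrix of the entries of $\mathbf H$. With probability at least $1-\delta$, every eigenvalue of $\mathbf H$ is within*

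$$C\big(\sqrt{\mathsf v\sigma}\,\log^{3/4}N+\mathsf v\sqrt{\log(1/\delta)}\big)$$

*of the spectrum of $\mathbf H_{\rm free}$. Moreover, for $f$ in the Sobolev space $W^{6,1}(\mathbb R)$,*

$$\big|\mathbf E\operatorname{tr}f(\mathbf H)-(\operatorname{tr}\otimes\tau)f(\mathbf H_{\rm free})\big|\le CN\mathsf v^2\sigma^2\|f\|_{W^{6,1}}.$$

**Fact B** ([MP67, SB95]). *Let $\Xi$ be a $d\times n$ standard Gaussian matrix, with $d,n\to\infty$ and $d/n\to\gamma>0$. Let $D\succeq0$ be deterministic, with spectral distribution tending to $\nu$. Then the spectral distribution of $\Xi D\Xi^{\mathsf T}/n$ tends in probability to a law $\mu$. Its Stieltjes transform $m(z)=\int(x-z)^{-1}d\mu$ satisfies*

$$z=-\frac1{m(z)}+\int\frac x{1+\gamma x\,m(z)}\,d\nu(x),\qquad\operatorname{Im}z>0.$$

By continuity the equation also holds for real $z$ to the left of the support of $\mu$. There $m(z)>0$, and the equation reads $z=\Phi_\nu\big(1/(\gamma m(z))\big)$. So the support starts no later than $\sup\Phi_\nu$, and

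$$\lambda_{\min}(\Xi D\Xi^{\mathsf T}/n)\le\sup_{u>0}\Phi_\nu(u)+o_{\mathbf P}(1).\tag{5.5}$$

If $\gamma<1$ and $\nu(\{0\})=0$, then $\Phi_\nu$ is negative exactly on $(u_\nu,\infty)$. Hence $\gamma m(z)\to1/u_\nu$ as $z\uparrow0$. Since $1/x\ge1/(x-z)$ for $z<0<x$, we obtain

$$\operatorname{tr}\big[(\Xi D\Xi^{\mathsf T})^{-1}\big]\ge1/u_\nu-o_{\mathbf P}(1).\tag{5.6}$$

Finally, write $\mathbf Y=k^{-1/2}[X_0\ \cdots\ X_{T-1}]=\sum_iw_iB_i$, where the $w_i$ are the entries of $W_{0:T-1}$. Its free model is $y=\sum_iB_i\otimes s_i$. Without its last term, inequality (5.7) below is one half of the variational formula in [PvH25, Theorem 1.2], which builds on [Leh99]. Density matrices appear in a dual form of Lehner's formula in [CY26]. We give a direct proof, since the last term is needed for Theorem 4.1.

**Lemma 5.3.** *Let $X\in\mathcal C(\kappa)$ and let $(a,u)$ be admissible. For all $\xi_1,\dots,\xi_d\in\mathbb R^d\otimes\mathcal F$,*

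$$\sum_j\|y^*\xi_j\|^2\ge\big(n\,h_{a,u}(1)-du\big)\sum_j\|\xi_j\|^2+u\Big(\sum_j\langle e_j\otimes\Omega,\xi_j\rangle\Big)^2.$$

*In particular, $yy^*\succeq n\,(h_{a,u}(1)-\gamma u)$.*

*Proof.* We identify a matrix $M$ with $M\otimes1$. Write $y=U+V$, where $U=\sum B_i\otimes\ell_i$ and $V=\sum B_i\otimes\ell_i^*$. Let $\Psi(Z)=\sum B_i^{\mathsf T}ZB_i$, so that $\Psi(vv^{\mathsf T})=S_v$. For $Z\succ0$ and $G=(I+\Psi(Z))^{-1}$,

$$U^*ZU=\Psi(Z),\qquad VGV^*=\sum_iB_iGB_i^{\mathsf T}.$$

Decompose $\xi=\xi^0\otimes\Omega+\xi'$ orthogonally, and put $\eta=GV^*\xi$. The range of $U$ is orthogonal to $\mathbb R^d\otimes\Omega$, so

$$2\langle\xi,U\eta\rangle=2\langle\xi',U\eta\rangle\ge-\langle\xi',Z^{-1}\xi'\rangle-\langle\eta,\Psi(Z)\eta\rangle.$$

Also, $\langle\xi,V\eta\rangle=\langle\eta,(I+\Psi(Z))\eta\rangle=\langle\xi,VGV^*\xi\rangle$. Substituting both into $\|y^*\xi\|^2\ge2\langle\xi,y\eta\rangle-\|\eta\|^2$ gives

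$$\|y^*\xi\|^2\ge\Big\langle\xi,\Big(\sum_iB_iGB_i^{\mathsf T}-Z^{-1}\Big)\xi\Big\rangle+\langle\xi^0,Z^{-1}\xi^0\rangle.\tag{5.7}$$

By homogeneity, assume $\sum_j\|\xi_j\|^2=1$. Define $\rho$ by $\operatorname{tr}(\rho M)=\sum_j\langle\xi_j,M\xi_j\rangle$ for all $d\times d$ matrices $M$. Then $\rho\succeq0$ and $\operatorname{tr}\rho=1$. Sum (5.7) over $j$ with $Z=(\rho+\epsilon I)/u$. We have $\operatorname{tr}(\rho Z^{-1})\le du$, and by Cauchy–Schwarz

$$\sum_j\langle\xi_j^0,Z^{-1}\xi_j^0\rangle\ge\frac{\big(\sum_j\langle e_j,\xi_j^0\rangle\big)^2}{\operatorname{tr}Z}.$$

Letting $\epsilon\to0$ yields

$$\sum_j\|y^*\xi_j\|^2\ge\operatorname{tr}g_u(\Psi(\rho))-du+u\Big(\sum_j\langle e_j,\xi_j^0\rangle\Big)^2.$$

The matrix $\Psi(\rho)$ is a convex combination of matrices $S_v$, and $\operatorname{tr}g_u(\cdot)$ is concave on positive semidefinite matrices. Lemma 2.1 therefore gives $\operatorname{tr}g_u(\Psi(\rho))\ge n\,h_{a,u}(1)$. $\square$
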